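# Limits of two-sided global error bounds for TCP and VTCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** For tensor complementarity problems (TCP) and vertical tensor complementarity problems (VTCP), Shen, He and Liu estimate the error $\|u^{m-1}-u_*^{m-1}\|_\infty$ from above and below by multiples of a residual. We determine how close two such estimates can be for tensors of a common even order $m\ge4$ and dimension $n\ge2$. Closeness is measured by the *gap*, the best ratio of the upper to the lower constant for the worst constant vectors. For TCP the gap is infinite for every tensor. For VTCP the least gap over all pairs of tensors has order $n$ when $m$ is fixed, and order $n$ up to powers of $\ln m$ and $\ln n$ in general. The least ratio of the constants proposed by Shen, He and Liu has exact order $n^2\ln^2(2+m/\ln n)$. If error and residual are measured in the $p$-norm and $m$ is fixed, the least gap for VTCP is bounded in $n$ if and only if $p$ is an even integer dividing $m-2$. We also show that their TCP upper bound in componentwise powers holds for all constant vectors only for $SPL$-tensors.

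**Keywords:** global error bound; tensor complementarity problem; vertical tensor complementarity problem; condition number

**Mathematics Subject Classification:** 90C33, 41A17

## 1. Introduction

Given real tensors $\mathcal H_1,\mathcal H_2\in\mathbb R^{[m,n]}$ of order $m$ and dimension $n$, and vectors $b_1,b_2\in\mathbb R^n$, the problem VTCP$(\overline{\mathcal H},\overline b)$ asks for a zero of the residual

$$r(u)=(\mathcal H_1u^{m-1}+b_1)\wedge(\mathcal H_2u^{m-1}+b_2). \tag{1}$$

Here $\wedge$ is the componentwise minimum, $\overline{\mathcal H}=\{\mathcal H_1,\mathcal H_2\}$ and $\overline b=\{b_1,b_2\}$. For even $m$, the problem TCP$(\mathcal H,b)$ of Song and Qi [1] is the special case

$$r(u)=u^{[m-1]}\wedge(\mathcal Hu^{m-1}+b), \tag{2}$$

where $u^{[m-1]}$ is the componentwise power. Order two gives the linear complementarity problem (LCP) [2] and its vertical version. Uniqueness of solutions is known for strong $P$-tensors [3], $SPL$-tensors [4] and strong $VP$-tensors [5].

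Two-sided global error bounds for the linear problems are due to Mathias and Pang [6], Chen and Xiang [7], and Zhang, Chen and Xiu [8]. Error and perturbation bounds for tensors appear in [9–11], and Hölder bounds for general polynomial data in [12]. Recently, Shen, He and Liu [13, Theorems 3.1 and 4.7] proposed estimates whose constants do not involve the solution $u_*$. For a strong $P$-tensor and a strong $VP$-tensor, respectively, they read

$$\frac{\|r(u)\|_\infty}{\max\{1,\|\mathcal H\|_\infty\}}\le\|u^{m-1}-u_*^{m-1}\|_\infty\le\frac{1+\|\mathcal H\|_\infty}{C_1(\mathcal H)}\|r(u)\|_\infty, \tag{3}$$

$$\frac{\|r(u)\|_\infty}{\max\{\|\mathcal H_1\|_\infty,\|\mathcal H_2\|_\infty\}}\le\|u^{m-1}-u_*^{m-1}\|_\infty\le\frac{\|\mathcal H_1\|_\infty+\|\mathcal H_2\|_\infty}{C_2(\overline{\mathcal H})}\|r(u)\|_\infty. \tag{4}$$

Here $u^{m-1}$ is the tensor power, and $C_1,C_2$ are recalled in Section 2.

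Such an estimate determines the error up to the ratio of its two constants. Let $\kappa_p(m,n)$ be the least ratio that any pair of tensors can guarantee for all $\overline b$ in the $p$-norm, with the constants allowed to depend on $\overline b$. For $m=2$, a pair of identity matrices has ratio one. We show that higher orders behave differently. For even $m\ge4$ and $n\ge2$,

$$\frac{c\,n}{(\min\{m,\ln n\}\ln m)^3}\le\kappa_\infty(m,n)\le C\,n\ln\Big(2+\frac m{\ln n}\Big) \tag{5}$$

with absolute constants $c,C>0$. The least ratio that (4) itself can give has the order of the square of the right side of (5). For fixed $m$, $\kappa_p(m,n)$ is bounded in $n$ exactly when $p$ is an even divisor of $m-2$. For TCP, no finite constant makes the upper bound in (3) valid for all $b$. To our knowledge, earlier work gives no limitation of this kind that applies to all tensors.

The closest results concern single polynomials. Fernández-Unzueta [14] treats forms as Lipschitz functions of the tensor power. Kurzweil [15] showed that $\ell_p$ has a separating polynomial only for even $p$. Li [16] studies how well one form can approximate a power of the $p$-norm, which it does exactly when $p$ is an even divisor of the degree. Our lower bounds must control all $n^2$ entries of a Jacobian matrix, and our constructions must be globally invertible.

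We also use some known ideas. Dimension-free bounds for sums of pure-power coefficients go back to Aron, Beauzamy and Enflo [17]. Filmus et al. [18] bound sums of coordinate differences through the inequalities of Markov and Harris [19], and Lemma 2.4 is a local variant of this. The sign averaging in Lemma 2.5 is a standard way to estimate diagonals of multilinear forms; compare [20].

Section 2 contains the definitions and tools. Section 3 treats TCP, Section 4 proves the main results on VTCP, and Section 5 summarizes them.

## 2. Preliminaries

Throughout, $m\ge4$ is even, $d=m-1$ and $n\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector and $\vee$ for the componentwise maximum. A *form* is a real homogeneous polynomial.

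The tensor $u^d$ has entries $u_{i_1}\cdots u_{i_d}$, and $p$-norms of tensors of order $d$ are taken entrywise. For $\mathcal H\in\mathbb R^{[m,n]}$,

$$(\mathcal Hu^d)_i=\sum_{i_1,\dots,i_d}h_{ii_1\dots i_d}u_{i_1}\cdots u_{i_d},\qquad\|\mathcal H\|_\infty=\max_i\sum_{i_1,\dots,i_d}|h_{ii_1\dots i_d}|.$$

The error and its infinitesimal version are

$$E_p(u,v)=\|u^d-v^d\|_p,\qquad N_p(x,h)=\Big\|\tfrac{\mathrm d}{\mathrm dt}(x+th)^d\big|_{t=0}\Big\|_p.$$

### 2.1. Definitions and properties of the error

**Definition 2.1.** [13] The pair $\overline{\mathcal H}$ is a *strong $VP$-tensor* if

$$\Phi(u,v):=\max_i\big(\mathcal H_1(u^d-v^d)\big)_i\big(\mathcal H_2(u^d-v^d)\big)_i>0\quad\text{for all }u\ne v.$$

For any pair, $C_2(\overline{\mathcal H})=\inf_{u\ne v}\Phi(u,v)/E_\infty(u,v)^2$. Let $\mathcal I$ be the identity tensor. Then $\mathcal H$ is a *strong $P$-tensor* if $\{\mathcal I,\mathcal H\}$ is a strong $VP$-tensor, and $C_1(\mathcal H)=C_2(\{\mathcal I,\mathcal H\})$. Finally, $\mathcal H$ is an *$SPL$-tensor* if $\mathcal Hu^d\equiv Ju^{[d]}$ for a $P$-matrix $J$.

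In [13], $C_1$ and $C_2$ are written as minima over $E_\infty(u,v)=1$. That set is not compact, so we use infima.

**Definition 2.2.** For $1\le p\le\infty$, the *gap* $\kappa_p(\overline{\mathcal H})\in[1,\infty]$ is the infimum of the numbers $\kappa$ with the following property. For every $\overline b$ and every solution $u_*$ of VTCP$(\overline{\mathcal H},\overline b)$, there is $\alpha>0$ such that

$$\alpha\|r(u)\|_p\le E_p(u,u_*)\le\kappa\alpha\|r(u)\|_p\quad\text{for all }u\in\mathbb R^n. \tag{6}$$

We let $\kappa_p(m,n)$ be the infimum of $\kappa_p(\overline{\mathcal H})$ over all pairs in $\mathbb R^{[m,n]}$.

For $|t|\le1$ put

$$\omega(t)=\frac1{1-|t|+1/d},\qquad w(t)=\max_{l\in[d]}l|t|^{l-1}.$$

Taking $l=\lfloor1/(1-t)\rfloor$ and using $(1-1/l)^{l-1}\ge1/e$ gives

$$w(t)\ge\frac1{2e(1-t)}\qquad(0\le t\le1-1/d). \tag{7}$$

**Lemma 2.1.** *Let $1\le p\le\infty$.*

*(a) If $\|u\|_p=1$ and $\|v\|_p^{d-1}\le\lambda\le1$, then $\|u-\lambda v\|_p\le2E_p(u,v)$.*

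*(b) If $\|x\|_p=1$, then $\frac12\|h\|_p\le N_p(x,h)\le d\|h\|_p$.*

*(c) If $\|x\|_\infty=1$, then $N_\infty(x,h)\le2\max_j\omega(x_j)|h_j|$.*

*Proof.* (a) Take a functional $\phi$ of dual norm one with $\phi(u)=1$, and put $a=\phi(v)$. By Hölder's inequality, contracting a mode with $\phi$ does not increase the $p$-norm. Hence $\|u-a^{d-1}v\|_p$ and $1-a^d$ are at most $E_p(u,v)$. Since $d-1$ is even, $0\le\lambda-a^{d-1}\le1-a^d$, and (a) follows.

(b) By (a) and homogeneity, $\max\{\|u\|_p,\|v\|_p\}^{d-1}\|u-v\|_p\le2E_p(u,v)$. This gives the lower bound, and the product rule gives the upper bound.

(c) Let $\mu=\max_j\omega(x_j)|h_j|$. Fix an entry $(i_1,\dots,i_d)$ and put $a_l=|x_{i_l}|$. That entry of the derivative has modulus at most $\mu\sum_l(1-a_l+1/d)\prod_{l'\ne l}a_{l'}$. The sum $\sum_l(1-a_l)\prod_{l'\ne l}a_{l'}$ is the probability of exactly one failure in $d$ independent trials, so it is at most one. The terms containing $1/d$ also add up to at most one. ∎

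**Lemma 2.2.** *Let $F(u)=\mathcal Hu^d$, and suppose that $\operatorname{sign}F_j(u)=\operatorname{sign}u_j$ for all $u$ and $j$. If $N_p(x,h)\le\beta\|F'(x)h\|_p$ for all $h$ and all $\|x\|_p=1$, then $F$ is bijective and*

$$E_p(u,v)\le\beta\|F(u)-F(v)\|_p\quad\text{for all }u,v.$$

*Proof.* By homogeneity the hypothesis holds for all $x\ne0$. Thus $F$ is a proper local diffeomorphism of the connected set $\mathbb R^n\setminus\{0\}$ to itself, and hence a covering. The sign condition shows that $F(\mathbf e_1)$ has only one preimage. Therefore $F$ is a homeomorphism of $\mathbb R^n$ and a diffeomorphism away from zero.

If the segment from $F(v)$ to $F(u)$ avoids zero, let $x(t)$, $0\le t\le1$, be its preimage. Then

$$E_p(u,v)\le\int_0^1N_p(x(t),x'(t))\,\mathrm dt\le\beta\|F(u)-F(v)\|_p.$$

The remaining cases follow by continuity. ∎

### 2.2. Some inequalities for forms

**Lemma 2.3.** *The following facts are known.*

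*(a) (Markov) A real polynomial $f$ of degree at most $L$ satisfies $|f'(0)|\le2L^2\max_{[0,1]}|f|$.*

*(b) ([19]; see [18, Proposition 3.5]) If a real polynomial satisfies $|f(t)|\le(1+|t|)^d$ on $\mathbb R$, then $|f'(0)|\le Cd\ln d$.*

*(c) ([18, Theorem 3.3]) If $f:\{0,1\}^s\to[-1,1]$ has degree at most $k$, then $\sum_l|f(\mathbf e_l)-f(0)|\le2k^2$.*

*(d) ([21, Theorem 6.7]) Let $Z$ be a function of independent random variables, each taking finitely many values. Let $Z_l$ be its minimum over the $l$-th variable with the others fixed. If always $\sum_l(Z-Z_l)^2\le v$, then $\Pr\{Z-\mathbb EZ>t\}\le e^{-t^2/(2v)}$ for $t>0$.*

The next lemma shows that near $\mathbf 1$ a bounded form behaves like a polynomial of much smaller degree.

**Lemma 2.4.** *Let $P$ be a form of degree at most $d$ with $|P|\le1$ on $[-1,1]^n$. Let $1/d\le\delta\le1$ and $x^{(0)}=(1-\delta)\mathbf 1$. Then*

$$\sum_{i=1}^n|P(x^{(0)}+\delta\mathbf e_i)-P(x^{(0)})|\le C(d\delta\ln m)^2.$$

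*Proof.* Put $Q=d\delta\ln m\ge1$ and $\eta=5\delta$. Let $a,b\in\mathbb R^n$ satisfy $\|a\|_\infty\le1+\eta$ and $\|b\|_\infty\le\eta$. Homogeneity gives $|P(a+tb)|\le(1+\eta)^d(1+\eta|t|)^d$ for real $t$. Poisson's inequality in the upper half-plane yields

$$\ln|P(a+\mathrm ib)|\le d\eta+\frac{2d}\pi\int_0^\infty\frac{\ln(1+\eta t)}{1+t^2}\,\mathrm dt\le Cd\eta\ln(2+1/\eta)\le CQ. \tag{8}$$

The integral is estimated by splitting it at $t=1/\eta$.

For $S\subseteq[n]$ define the polynomial

$$g(s)=\sum_{T\subseteq S}s^{|T|}(1-s)^{|S\setminus T|}P\Big(x^{(0)}+\delta\sum_{i\in T}\mathbf e_i\Big).$$

Then $|g|\le1$ on $[0,1]$, and $g'(0)=\sum_{i\in S}\big(P(x^{(0)}+\delta\mathbf e_i)-P(x^{(0)})\big)$.

Let $s\in\mathbb C$ with $|s|\le2$. On the circle $|\zeta|=5$, the function $1+2\operatorname{Re}\big(s\sum_{j\ge1}\zeta^{-j}\big)$ is nonnegative and has mean one. It is therefore a probability density, and its moments are $\mathbb E\zeta^l=s$ for all $l\ge1$. These are also the moments of the weights $1-s,s$ at the points $0,1$. For independent $\zeta_i$ with this density we get

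$$g(s)=\mathbb EP\Big(x^{(0)}+\delta\sum_{i\in S}\zeta_i\mathbf e_i\Big).$$

Hence $|g(s)|\le e^{CQ}$ by (8), and the $j$-th coefficient of $g$ has modulus at most $2^{-j}e^{CQ}$.

Truncating $g$ at a suitable degree $1\le L\le CQ$ thus changes it by at most one on $[0,1]$. Lemma 2.3(a) gives $|g'(0)|\le4L^2$. Apply this to the set of indices with positive difference and to its complement. ∎

**Lemma 2.5.** *Let $k\ge2$ be even, and suppose that $p\in[1,\infty)$ is not an even integer dividing $k$. There are $\theta,C>0$, depending only on $p$ and $k$, with the following property. For any $n^2$ forms $P$ of degree $k$ satisfying $|P(u)|\le\|u\|_p^k$ on $\mathbb R^n$, there is $x$ with $\|x\|_p=1$ at which all of them have modulus at most $Cn^{-\theta}$.*

*Proof.* Constants in this proof depend on $p$ and $k$, and we may assume that $n$ is large. Let $s=\lfloor\sqrt n\rfloor$ and choose disjoint blocks $B_1,\dots,B_s\subseteq[n]$ of size $s$. Let the $X_l$ be independent, with $X_l$ uniform on $\{\pm\mathbf e_i:i\in B_l\}$. Then $x=s^{-1/p}\sum_lX_l$ is a unit vector. Fix one form $P$. By polarization, its symmetric $k$-linear form $T$ has norm at most $C$.

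We first bound the mean. Expand $P(x)=s^{-k/p}\sum T(X_{l_1},\dots,X_{l_k})$ and group the terms by the partition of $[k]$ that records equal indices. A partition with a class of odd size contributes mean zero. Consider one with even class sizes $a_1,\dots,a_\nu$. Color the blocks independently and uniformly with $\nu$ colors, and let $I_j$ be the union of the blocks of color $j$. Any $\nu$ distinct blocks receive the colors $1,\dots,\nu$ in order with probability $\nu^{-\nu}$. The contribution of this partition to $\mathbb EP(x)$ is therefore

$$\nu^\nu\,\mathbb E_{\rm colors}\,T(Y_1\otimes\dots\otimes Y_\nu),\qquad Y_j=s^{-1-a_j/p}\sum_{i\in I_j}\mathbf e_i^{\otimes a_j}.$$

Let $\|\cdot\|_\pi$ be the projective tensor norm over $\ell_p$. For independent uniform sign vectors $\varepsilon_1,\dots,\varepsilon_{a-1}$ supported on $I$, with componentwise product $\varepsilon_a$, we have

$$\sum_{i\in I}\mathbf e_i^{\otimes a}=\mathbb E\,\varepsilon_1\otimes\dots\otimes\varepsilon_a.$$

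The projective norm of this tensor is thus at most $\min\{|I|,|I|^{a/p}\}$. Since $|I_j|\le s^2$, it follows that $\|Y_j\|_\pi\le s^{-|1-a_j/p|}$. By the hypothesis on $p$, some $a_j$ differs from $p$. Hence

$$|\mathbb EP(x)|\le Cs^{-\gamma},\qquad\gamma=\min\{|1-a/p|:a\in\{2,4,\dots,k\},\ a\ne p\}>0.$$

We next bound the fluctuations. Choose any alternative value for each $X_l$, and let $x^{(l)}$ result from $x$ by changing only $X_l$. Then $|P(x^{(l)})-P(x)|\le Cs^{-1/p}$. The function $\xi\mapsto P\big(x+\sum_l\xi_l(x^{(l)}-x)\big)$ has degree at most $k$ and is bounded by one on $\{0,1\}^s$. By Lemma 2.3(c), the moduli of these $s$ differences add up to at most $2k^2$. Their squares therefore add up to at most $Cs^{-1/p}$. Lemma 2.3(d), applied to $\pm P(x)$, gives

$$\Pr\{|P(x)-\mathbb EP(x)|>s^{-1/(4p)}\}\le2\exp(-cs^{1/(2p)})<n^{-2}.$$

A union bound proves the lemma with $\theta=\frac12\min\{\gamma,1/(4p)\}$. ∎

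## 3. Limits of global error bounds for TCP

In this section $r$ is the residual (2) and $F(u)=\mathcal Hu^d$. We consider the two errors used in [13].

**Case 1: the error in tensor powers.**

**Theorem 3.1.** *Let $m\ge4$ be even, $n\ge2$ and $\mathcal H\in\mathbb R^{[m,n]}$. Then $C_1(\mathcal H)\le0$. Moreover, there are $b$ and a solution $u_*$ of TCP$(\mathcal H,b)$ for which no $\beta$ satisfies $E_\infty(u,u_*)\le\beta\|r(u)\|_\infty$ for all $u$ near $u_*$.*

*Proof.* Let $u=\mathbf e_1+t\mathbf e_2$ and $v=\mathbf e_1$, with $0<t<1$. Then $E_\infty(u,v)=t$, whereas $\Phi(u,v)=O(t^{d+1})$ for the pair $\{\mathcal I,\mathcal H\}$. Since $d\ge3$, we get $C_1(\mathcal H)\le0$.

Now take $u_*=\mathbf e_1$ and $b=\mathbf 1-\mathbf e_1-F(\mathbf e_1)$. Near $u_*$,

$$r(u)=\big(F_1(u)-F_1(\mathbf e_1),u_2^d,\dots,u_n^d\big)^\top.$$

Thus $r(u_*)=0$ and $r'(u_*)$ has rank at most one. For a nonzero $h$ in its kernel, $r(u_*+th)=O(t^2)$. By Lemma 2.1(b), $E_\infty(u_*+th,u_*)$ has order $|t|$. ∎

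**Remark 3.1.** Every strong $P$-tensor in this range has $C_1(\mathcal H)=0$. So the positivity assertion used in [13, Section 2.1] fails, and no other constant repairs (3). The examples for TCP in [13] have $u_*=0$, where this obstruction is absent.

**Case 2: the error in componentwise powers.** For $SPL$-tensors, [13, Theorem 3.3] extends the Chen–Xiang estimate. This class cannot be enlarged.

**Theorem 3.2.** *Let $m\ge4$ be even and $n\ge2$. Then $\mathcal H\in\mathbb R^{[m,n]}$ is an $SPL$-tensor if and only if, for every $b$ and every solution $u_*$ of TCP$(\mathcal H,b)$, there is $\beta$ such that*

$$\|u^{[d]}-u_*^{[d]}\|_\infty\le\beta\|r(u)\|_\infty\quad\text{for all }u. \tag{9}$$

*Proof.* For an $SPL$-tensor, (9) is the error bound of [6, 7] for a $P$-matrix LCP in the variable $u^{[d]}$.

Conversely, fix $j$, let $S=[n]\setminus\{j\}$, and take $x$ with $x_S>0$ and $x_j=0$. For $b=\mathbf e_j-F(x)$ the point $x$ is a solution. Near it, $r_S(u)=F_S(u)-F_S(x)$ and $r_j(u)=u_j^d$. Since $x_S>0$, (9) gives

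$$\|u_S-x_S\|_\infty=O\big(\|F_S(u)-F_S(x)\|_\infty+|u_j|^d\big)\qquad(u\to x). \tag{10}$$

Setting $u_j=0$ shows that $\partial F_S/\partial u_S$ is nonsingular at $x$. The implicit function theorem provides a curve $u(t)$ through $x$ with $u_j(t)=t$ and $F_S(u(t))=F_S(x)$. By (10), $u(t)=x+t\mathbf e_j+O(|t|^d)$. Hence

$$F_S(x+t\mathbf e_j)=F_S(x)+O(|t|^d).$$

This holds for all $x_S>0$. So for $i\ne j$, no monomial of $F_i$ contains $u_j$ with an exponent between $1$ and $d-1$. A mixed monomial contains two variables with such exponents, and one of them differs from $u_i$. Therefore $F(u)=Ju^{[d]}$ for a matrix $J$.

By (9), LCP$(J,b)$ has at most one solution for every $b$. If $J$ were not a $P$-matrix, some $z\ne0$ would satisfy $z_i(Jz)_i\le0$ for all $i$. As in [2], the positive and negative parts $z^+,z^-$ would then be two solutions for $b=(Jz)^+-Jz^+$. ∎

## 4. Limits of global error bounds for VTCP

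From now on $r$ is the residual (1). The first lemma removes the dependence of the constants on $\overline b$.

**Lemma 4.1.** *If $\kappa_p(\overline{\mathcal H})<\kappa<\infty$, then a positive multiple $G$ of the map $u\mapsto\mathcal H_1u^d$ satisfies, for all $u,x,h$,*

$$\|G(u)\|_p\le\|u\|_p^d,\qquad E_p(u,x)\le2\kappa\|G(u)-G(x)\|_p,\qquad N_p(x,h)\le2\kappa\|G'(x)h\|_p.$$

*Proof.* Write $G_i(u)=\mathcal H_iu^d$ and $\mu=\max_{\|z\|_p=1}\|G_1(z)\|_p$. Given $u\ne x$, put $b_1=-G_1(x)$. Choose $b_2$ so large that $G_2+b_2\ge G_1+b_1$ at both $u$ and $x$. Then $x$ is a solution, and (6) gives

$$E_p(u,x)\le\kappa\alpha\|G_1(u)-G_1(x)\|_p.$$

In particular $\mu>0$. Apply the left inequality of (6) at $\pm tz$, where $\|z\|_p=1$, and let $t\to\infty$. Since $d$ is odd,

$$\alpha\|G_1(z)\wedge G_2(z)\|_p\le1,\qquad\alpha\|G_1(z)\vee G_2(z)\|_p\le1.$$

Hence $\alpha\mu\le2$, and $G=G_1/\mu$ has the first two properties. The third follows by differentiation. ∎

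**Case 1: the maximum norm.** We begin with the lower bound in (5).

**Theorem 4.1.** *For even $m\ge4$ and $n\ge2$, every pair $\overline{\mathcal H}$ in $\mathbb R^{[m,n]}$ satisfies*

$$\kappa_\infty(\overline{\mathcal H})\ge\frac{c\,n}{(\min\{m,\ln n\}\ln m)^3}.$$

*Proof.* We may assume that the gap is finite. Take $\kappa$ and $G$ as in Lemma 4.1, and put

$$\delta=\frac{\min\{d,2\ln n\}}d,\qquad Q=d\delta\ln m,\qquad x^{(0)}=(1-\delta)\mathbf 1,\qquad x^{(i)}=x^{(0)}+\delta\mathbf e_i.$$

Then $1/d\le\delta\le1$ and $(1-\delta)^{d-1}\le1/n$.

Let $t=1-\delta$. The derivative of $u^d$ at $x^{(i)}$ in direction $h$ has among its entries $dh_i$ and $(d-l)t^lh_i+lt^{l-1}h_j$, for $j\ne i$ and $l\in[d]$. Thus $d|h_i|\le N_\infty(x^{(i)},h)$ and $w(t)|h_j|\le2N_\infty(x^{(i)},h)$. By (7) and Lemma 4.1, the matrix $A_i=G'(x^{(i)})$ satisfies

$$\|A_ih\|_\infty\ge\tau\|h\|_\infty,\qquad\tau=\frac1{8e\kappa\delta}.$$

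The spectral radius of $A_i^{-1}$ is at most $1/\tau$, so $|\det A_i|\ge\tau^n$. By Hadamard's inequality and the arithmetic–geometric mean inequality, the Euclidean lengths of the rows of $A_i$ add up to at least $n\tau$.

For a uniform sign vector $h$, Khintchine's inequality gives $\mathbb E|a^\top h|\ge\|a\|_2/\sqrt3$. Summing over all rows of all the $A_i$, we find $h\in\{\pm1\}^n$ and $j\in[n]$ such that the form $P(u)=(G'(u)h)_j$ satisfies

$$\sum_{i=1}^n|P(x^{(i)})|\ge\frac{n\tau}{\sqrt3}. \tag{11}$$

Lemma 2.3(b), applied to $s\mapsto G_j(u+sh)$, bounds $|P|$ on $[-1,1]^n$ by $Cd\ln m=CQ/\delta$. Since $P$ has degree $d-1$, we also have $|P(x^{(0)})|\le CQ/(\delta n)$. By Lemma 2.4, the left side of (11) is at most $CQ^3/\delta$. Hence $\kappa\ge cn/Q^3$. ∎

Letting the order grow with the dimension does not keep the gap bounded.

**Corollary 4.1.** *For all even $m\ge4$ and $n\ge2$, we have $\kappa_\infty(m,n)\ge c\,(n/\ln^3n)^{1/4}$.*

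*Proof.* Put $T=(n/\ln^3n)^{1/4}$. If $\ln m\le T$, apply Theorem 4.1. Otherwise let $L=1+\lfloor\log_2d\rfloor\ge\ln m>T$. Consider the $L^{n-1}$ vectors with $u_1=1$ and

$$u_j\in\{\exp(-2^{-a}):a=0,\dots,L-1\}\qquad(j\ge2).$$

Suppose that two of them have parameters $a<a'$ in coordinate $j$. Their entries $u_1^{d-l}u_j^l$ with $l=2^a$ differ by at least $e^{-1/2}-e^{-1}>1/5$. So the images of these vectors under the map $G$ of Lemma 4.1 lie in $[-1,1]^n$ and are $1/(10\kappa)$-separated. Comparing volumes gives $L^{n-1}\le(1+20\kappa)^n$. Hence $21\kappa\ge T^{1-1/n}\ge cT$. ∎

We turn to the upper bound in (5). Write

$$R=\frac d{\ln n},\qquad\ell=\ln\Big(2+\frac m{\ln n}\Big).$$

**Theorem 4.2.** *For even $m\ge4$ and $n\ge2$, there are a nonnegative $\mathcal H\in\mathbb R^{[m,n]}$ and $\beta>0$ with $\beta\|\mathcal H\|_\infty\le Cn\ell$ and the following properties. The pair $\overline{\mathcal H}=\{\mathcal H,\mathcal H\}$ satisfies $C_2(\overline{\mathcal H})\ge\beta^{-2}$, its VTCP has a unique solution $u_*$ for every $\overline b$, and*

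$$\frac{\|r(u)\|_\infty}{\|\mathcal H\|_\infty}\le E_\infty(u,u_*)\le\beta\|r(u)\|_\infty\quad\text{for all }u. \tag{12}$$

*Proof.* With $F(u)=\mathcal Hu^d$, the residual of this pair is $F(u)+b_1\wedge b_2$. Both maps below satisfy the sign condition of Lemma 2.2. All the assertions therefore follow once we prove $N_\infty(x,h)\le\beta\|F'(x)h\|_\infty$ for $\|x\|_\infty=1$, with $\beta\|\mathcal H\|_\infty\le Cn\ell$.

(a) Suppose that $R\le30$. Let

$$F_j(u)=nu_j^d+u_j\sum_iu_i^{d-1},\qquad\|\mathcal H\|_\infty=2n. \tag{13}$$

Let $y=F'(x)h$ with $\|y\|_\infty\le1$, and put

$$q=\sum_ix_i^{d-1}\ge1,\qquad\tau=\Big(\frac q{dn}\Big)^{1/(d-1)},\qquad s_j=\frac{|x_j|}\tau.$$

Then $y_j=D_jh_j+x_j\lambda$, where $D_j=q(1+s_j^{d-1})$ and $\lambda=(d-1)\sum_ix_i^{d-2}h_i$. Eliminating $h$ gives

$$\lambda\Big(1+\sum_j\frac{(d-1)x_j^{d-1}}{D_j}\Big)=\sum_j\frac{(d-1)x_j^{d-2}y_j}{D_j}.$$

The bracket is at least one. The $j$-th term on the right has modulus at most $\frac1{n\tau}\cdot\frac{s_j^{d-2}}{1+s_j^{d-1}}\le\frac1{n\tau}$. Thus $|\lambda|\le1/\tau$ and

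$$|h_j|\le\frac{1+s_j}{q(1+s_j^{d-1})}\le\frac2{q\max\{1,s_j\}^{d-2}}.$$

If $x_j^{d-1}\ge1/n$, then $qs_j^{d-2}\ge d^{(d-2)/(d-1)}\ge d/2$, and so $\omega(x_j)|h_j|\le4$. Otherwise $\omega(x_j)\le(1-n^{-1/(d-1)})^{-1}\le1+R$ and $|h_j|\le2$. By Lemma 2.1(c) we may take $\beta=\max\{8,4+4R\}$.

(b) Suppose that $R>30$. Put $M=200\,n\ln R$ and $K=\lfloor(d-1)/\ln M\rfloor$. We have

$$\ln M\le\big(1+\log_2(200\ln R)\big)\ln n\le\tfrac12R\ln n\le d-1.$$

Hence $K\ge1$. Also $K\le R$, and $K\le d/7$ because $\ln M>7$. Below, sums over $k$ run through the odd integers in $[1,K]$. Let

$$F_j(u)=Mu_j^d+\sum_k\frac{u_j^k}k\sum_iu_i^{d-k},\qquad\sigma=\sum_k\frac1k\le2\ln R.$$

Then $\|\mathcal H\|_\infty=M+n\sigma\le202\,n\ln R$. The product rule gives $F'(x)=D+B$, where $D$ is diagonal and

$$D_j\ge dMx_j^{d-1}+\sum_kx_j^{k-1}\ge1,\qquad|B_{ji}|\le d\sigma|x_i|^{d-1-K}.$$

If $|x_i|^K\ge e^{-2}$, then $|B_{ji}|/D_i\le e^2\sigma/M$. Otherwise we use $D_i\ge\frac K2|x_i|^{K-1}$. With $z=d/K\ge\ln M$, this gives

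$$\frac{|B_{ji}|}{D_i}\le2\sigma z|x_i|^{d-2K}\le2\sigma ze^{4-2z}\le\frac{2e^3\sigma}M.$$

It follows that $\|BD^{-1}\|_\infty\le41n\sigma/M<\frac12$, and so $\|Dh\|_\infty\le2\|F'(x)h\|_\infty$.

It remains to compare $D_j$ with $\omega(x_j)$. If $x_j^{d-1}\ge1/M$, then $D_j\ge d\ge\omega(x_j)$. Otherwise $|x_j|^K\le e^{-1/2}$, since $K\ge(d-1)/(2\ln M)$, and

$$D_j\ge\frac{1-|x_j|^K}{1-x_j^2}\ge\frac{\omega(x_j)}6.$$

By Lemma 2.1(c) we may take $\beta=24$. ∎

**Remark 4.1.** The two tensors need not be equal. Suppose that $\|\mathcal H_i-\mathcal H\|_\infty\le1/(2\beta)$ for $i=1,2$. Each component of $r(u)-r(u_*)$ lies between the corresponding components of $\mathcal H_1(u^d-u_*^d)$ and $\mathcal H_2(u^d-u_*^d)$. Hence $\|r(u)-\mathcal H(u^d-u_*^d)\|_\infty\le E_\infty(u,u_*)/(2\beta)$, and the gap is at most $3\beta\|\mathcal H\|_\infty$.

We now compare these results with (4). When $C_2(\overline{\mathcal H})>0$, the ratio of its two constants is

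$$\rho(\overline{\mathcal H})=\frac{(\|\mathcal H_1\|_\infty+\|\mathcal H_2\|_\infty)\max\{\|\mathcal H_1\|_\infty,\|\mathcal H_2\|_\infty\}}{C_2(\overline{\mathcal H})}.$$

**Theorem 4.3.** *Let $m\ge4$ be even and $n\ge2$. Every pair in $\mathbb R^{[m,n]}$ with $C_2(\overline{\mathcal H})>0$ satisfies*

$$\rho(\overline{\mathcal H})\ge\max\{2n^2,\ cn^2\ell^2\}.$$

*The pair in Theorem 4.2 satisfies $\rho(\overline{\mathcal H})\le Cn^2\ell^2$.*

*Proof.* The last assertion follows from $\rho\le2(\beta\|\mathcal H\|_\infty)^2$. For the first, put

$$\gamma=\Big(\frac{C_2(\overline{\mathcal H})}{\|\mathcal H_1\|_\infty\|\mathcal H_2\|_\infty}\Big)^{1/2},$$

so that $\rho\ge2/\gamma^2$. Rescaling either tensor does not change $\gamma$, so assume that both norms equal one.

For a monomial $u^\nu$ of degree $d$, let $a_{k\nu}$ and $a'_{k\nu}$ be its coefficients in $(\mathcal H_1u^d)_k$ and $(\mathcal H_2u^d)_k$. Give it the weight $c_\nu=\max_k\frac12(|a_{k\nu}|+|a'_{k\nu}|)$. Then $c_\nu\le1$ and $\sum_\nu c_\nu\le n$. The arithmetic–geometric mean inequality gives

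$$\gamma E_\infty(u,v)\le\sum_\nu c_\nu|u^\nu-v^\nu|. \tag{14}$$

For $i\ne j$, let $c_{ijl}$ be the weight of $u_i^{d-l}u_j^l$. Letting $u$ approach $v=\mathbf e_i+t\mathbf e_j$ in direction $\mathbf e_j$, we obtain

$$\gamma w(t)\le\sum_{l=1}^dc_{ijl}\,lt^{l-1}\qquad(0\le t\le1). \tag{15}$$

By (15) at $t=0$, and (14) at $(u,v)=(\mathbf e_j,0)$, each of the $n^2$ distinct monomials $u_i^{d-1}u_j$ with $i,j\in[n]$ has weight at least $\gamma$. Therefore $\gamma\le1/n$.

Next integrate (15) over $[0,n^{-1/d}]$ and sum over the ordered pairs $i\ne j$. Each mixed monomial occurs at most twice, and each term with $l=d$ contributes at most $1/n$. Hence

$$n(n-1)\,\gamma\int_0^{n^{-1/d}}w(t)\,\mathrm dt\le3n.$$

If $R>2$, then $1-2/R\le\min\{n^{-1/d},1-1/d\}$. By (7), the integral is then at least $\ln(R/2)/(2e)$. Together with $\gamma\le1/n$, this gives $1/\gamma\ge cn\ell$ in all cases. ∎

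**Remark 4.2.** The proof shows that $C_2(\overline{\mathcal H})>0$ forces every monomial $u_i^{d-1}u_j$ to occur in the pair. Thus the strong $VP$-tensor $\{\mathcal I,8\mathcal I\}$ of [13, Example 4.1] has $C_2=0$. Contrary to [13, Theorem 4.3], positivity of $C_2$ is an additional hypothesis for (4).

**Example 4.1.** Let $m=4$ and $n=100$. For the tensor (13) we have $R<1$, and (12) becomes

$$\tfrac1{200}\|r(u)\|_\infty\le\|u^3-u_*^3\|_\infty\le8\|r(u)\|_\infty.$$

The ratio is $1600$. In contrast, (4) has ratio at least $20000$ for every pair of this order and dimension with $C_2>0$.

**Case 2: the $p$-norms.** We now determine when a change of norm removes the dependence on the dimension.

**Theorem 4.4.** *Let $m\ge4$ be even and $1\le p<\infty$.*

*(a) If $p$ is an even integer dividing $m-2$, then $\kappa_p(m,n)\le4(m-1)$ for all $n\ge2$. This bound is achieved by a strong $VP$-tensor.*

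*(b) Otherwise there are $c,\vartheta>0$, depending only on $p$ and $m$, such that $\kappa_p(m,n)\ge cn^\vartheta$ for all $n\ge2$.*

*Proof.* Put $k=m-2$.

(a) The map $F(u)=\|u\|_p^ku$ is polynomial, so it equals $\mathcal Hu^d$ for some $\mathcal H$. Let $\|x\|_p=1$ and let $\phi$ be the derivative of the norm at $x$. Then $\phi$ has dual norm one and $\phi(x)=1$. For $y=F'(x)h=h+k\phi(h)x$ we find $h=y-\frac kd\phi(y)x$, so $\|h\|_p\le2\|y\|_p$. Lemma 2.1(b) and Lemma 2.2 give the right inequality in

$$\tfrac12\|F(u)-F(v)\|_p\le E_p(u,v)\le2d\|F(u)-F(v)\|_p.$$

The left inequality follows from Lemma 2.1(a) by homogeneity and symmetry. Thus $\{\mathcal H,\mathcal H\}$ is a strong $VP$-tensor with gap at most $4d$.

(b) Constants now depend on $p$ and $m$. Take a pair with finite gap, and $\kappa,G$ as in Lemma 4.1. By polarization, $\|G'(u)h\|_p\le C\|u\|_p^k\|h\|_p$. So Lemma 2.5 applies to the $n^2$ entries of $G'/C$. It gives a unit vector $x$ such that $A=G'(x)$ satisfies

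$$\max_{i,j}|A_{ij}|\le\varepsilon:=Cn^{-\theta},\qquad\|A\|_{p\to p}\le C,\qquad\|A^{-1}\|_{p\to p}\le4\kappa.$$

The last bound uses Lemma 2.1(b).

Since $2$ divides $k$, we have $p\ne2$. Transpose $A$ if $p>2$. The same bounds then hold with $p$ replaced by $q=\min\{p,p'\}<2$, where a prime denotes the conjugate exponent.

The product of row $i$ of $A$ with column $i$ of $A^{-1}$ equals one. By Hölder's inequality, every row of $A$ has $q'$-norm at least $1/(4\kappa)$. If $q=1$, this gives $4\kappa\varepsilon\ge1$. If $q>1$, every column of $A$ has $q$-norm at most $C$, so

$$n(4\kappa)^{-q'}\le\sum_{i,j}|A_{ij}|^{q'}\le\varepsilon^{q'-q}\sum_{i,j}|A_{ij}|^q\le Cn\varepsilon^{q'-q}.$$

In both cases $\kappa\ge c\,\varepsilon^{-(2-q)}$. This proves (b) with $\vartheta=(2-q)\theta$. ∎

**Example 4.2.** By Theorems 4.1 and 4.4, for $m=4$ the Euclidean norm is the only $p$-norm that admits a gap independent of $n$. For $m=6$ the admissible values are $p=2,4$, and for $m=8$ they are $p=2,6$. In particular, raising the order from $6$ to $8$ makes the least gap in the $4$-norm unbounded.

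## 5. Conclusions

Table 1 collects the limits obtained for the error $\|u^{m-1}-u_*^{m-1}\|$ and the residuals (1) and (2). The lower bounds on the gap require no structure of the tensors, and they allow constants that depend on the constant vectors.

**Table 1.** Least ratio of the upper to the lower constant, for fixed even $m\ge4$ and the worst constant vectors.

| Problem and norm | Constants | Least ratio over all tensors |
|---|---|---|
| TCP, maximum norm | arbitrary | infinite |
| VTCP, maximum norm | those of (4) | order $n^2$ |
| VTCP, maximum norm | arbitrary | order $n$ |
| VTCP, $p$ an even divisor of $m-2$ | arbitrary | at most $4(m-1)$ |
| VTCP, any other $p$ | arbitrary | at least a positive power of $n$ |

Three questions remain open. We have not determined the logarithmic factors in (5) when $m$ grows with $n$. We do not claim that the exponent in Theorem 4.4(b) is optimal. Finally, pairs of tensors of different orders are not treated here.
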